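# Machine Coaching with Arbitrary Priorities

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper extends the learnability theorem for machine coaching [Michael, 2019] from linearly ordered knowledge bases to all propositional knowledge bases, including those with partial or cyclic priorities. Our learner asks follow-up questions about the contexts that it draws. For a knowledge base with $t$ rules it runs in polynomial time, draws $O((t^2+\log(1/\delta))/\varepsilon)$ contexts, and asks at most $t+2$ questions about each, however the coach breaks ties. The number of draws is optimal among learners that ask only about drawn contexts. Assuming that one-way functions exist, and that hypotheses must be efficiently evaluable, $t^{1-\eta}$ questions per draw do not suffice for such learners for any fixed $\eta>0$, even under linear priorities. Under the same assumptions, the original theorem's claim about passive learners is therefore false. We recover passive learning, for all knowledge bases, when the coach chooses at random between two types of advice.

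## 1 Broadening the Reach of Machine Coaching

A person who instructs an assistant states rules as the need arises, and settles their conflicts one pair at a time. Some pairs are never settled. Others are settled on different grounds, so that the preferences form a cycle. A guarantee for learning from such a person should not depend on a global ranking of the rules.

Machine coaching [Michael, 2019] formalizes this kind of instruction. The machine presents the rules that justify its conclusions in a context, and the coach approves them or raises one objection. The framework permits any irreflexive and antisymmetric priority relation. Its main result, Theorem 4.3 of that paper, is narrower. It asserts, with a proof sketch, that an efficient learner exists when the rules can be ordered linearly, and that this learner can be passive, receiving one piece of advice per random context.

This paper (i) removes the ordering assumption for a learner that may ask again about a drawn context, as the original definition of learning allows; (ii) determines how many contexts such a learner needs; (iii) shows, assuming one-way functions, that repeated questions are necessary for efficient learning even under linear priorities; and (iv) gives a passive learner for all knowledge bases when the coach randomizes the type of advice.

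## 2 Machine Coaching via Follow-Up Questions

Advice can be correct without being informative. Consider a user whose lighting policy has five rules, with $r_2\succ r_3$, $r_4\succ r_1$, and $r_5\succ r_4$:

- $r_1$: if evening then dim lights
- $r_2$: if dim lights then not reading
- $r_3$: if book open then reading
- $r_4$: if reading then not dim lights
- $r_5$: if film playing then dim lights

The assistant knows only the first four. On an evening with an open book, its arguments for dimming and for reading attack each other, so it does nothing. Suppose that a film is playing.

**User:** It is evening, so you should have dimmed the lights.

On the next evening there is no film, and the assistant applies $r_1$.

**User:** My book is open, so you cannot rule out that I am reading, and then the lights should not be dimmed.

Both objections are legitimate, and both repeat rules that the assistant already has. If a policy involves many such decisions, the user can nearly always object to one of them without mentioning the missing rules.

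The assistant would have done better to stay with the first evening and ask "Anything else?" until the user was satisfied. It would then have heard $r_5$. Our learner does this, and then presents the approved explanation with one carefully chosen wrong rule added. The objection to that explanation necessarily contains something new.

## 3 Machine Coaching as Mistake-Bounded Learning

The closest earlier result is the theorem of Michael [2019], which builds on [Michael, 2017]. Later work evaluates coaching with simulated coaches [Markos et al., 2022] and combines its semantics with neural learning [Thoma et al., 2026]. We know of no earlier guarantee under this protocol for unrestricted priorities.

Other models of corrective feedback include partial corrections [Dasgupta and Luby, 2017], counterexamples to a ranking [Alon et al., 2026], and debate [Lechner et al., 2026]. In discriminative feature feedback [Dasgupta et al., 2018], a learner keeps using a rule until it is given a specific exception. Our hypotheses are optimistic in the same way. The added difficulty here is that rules are chained, so an objection may concern a distant consequence of the real error.

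Several ingredients are borrowed. Grounded reasoning can be carried out in polynomial time on rules rather than arguments [Michael, 2019; Lehtonen et al., 2024]. The conversion of a mistake bound into a sample bound follows Littlestone [1989]. Pseudorandom functions have served as obstacles to learning since [Valiant, 1984], and using a secret to make queries useless is in the spirit of Angluin and Kharitonov [1995].

## 4 A Theory of Coaching with Arbitrary Priorities

We first recall the framework of [Michael, 2019]. A *context* $x$ is a consistent set of literals. A *rule* has a finite conjunction of literals as its body and a literal as its head. Two rules *conflict* if their heads are complementary. A *knowledge base* $\kappa=\langle\varrho,\succ\rangle$ has a finite set $\varrho$ of rules and an irreflexive antisymmetric relation $\succ$ on conflicting rules. We call $\kappa$ *linear* if $\succ$ is the restriction of a linear order to the conflicting pairs.

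Say that $r'$ *defeats* $r$ if they conflict and $r\not\succ r'$. Of two conflicting rules, at least one defeats the other. Let $t=|\varrho|$, and let $M$ be $t$ plus the number of ordered pairs $(r',r)$ in which $r'$ defeats $r$. Conflicts form a bipartite graph, so $M\le t+t^2/2$. A rule is *blocked* in $x$ if the complement of its head is in $x$.

An *argument* for a literal $\tau$ in $x$ under a rule set $S$ consists of a subset of $x$ and a subset of $S$ that derive $\tau$ by modus ponens, and from which nothing can be dropped. By minimality, its rules have distinct heads that are not among its facts, and they can be listed in a *derivation order*, with each body following from the facts and the earlier heads. The last rule, if there is one, is the *crown*. It is the only rule whose head occurs in no body of the argument. We often name an argument by its rules.

An argument for $\tau$ *attacks* another on a rule $r$ with head $\bar\tau$ if $\tau\in x$ or if its crown defeats $r$. Let $\sigma$ be the grounded extension [Dung, 1995] of the arguments in $x$ under $\varrho$, and let $G=G(x)$ be the set of rules that occur in $\sigma$. An argument under $\varrho$ is *live* if no member of $\sigma$ attacks it. We use three standard facts:

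- Members of $\sigma$ are live.
- An argument is in $\sigma$ exactly when it has no live attacker.
- The set $\sigma$ has a *listing* in which every attacker of a member is attacked by an earlier member.

A set $S$ *supports* $r$ if $r$ is the crown of an argument in $x$ under $S\cup\{r\}$. Equivalently, the body of $r$ is derivable from $x$ and $S$ after deleting the head of $r$ from $x$ and deleting all rules with that head from $S$. Support can thus be tested, and a witnessing argument found, in polynomial time. Each rule of an argument is supported by the rules that precede it. Hence the set $\mathrm{Act}(S)$ of rules in $S$ supported by $S$ is the set of rules occurring in arguments under $S$, and $\mathrm{Act}(\mathrm{Act}(S))=\mathrm{Act}(S)$.

A *prediction* is a set $y$ of rules. Given $x$ and $y$, four types of advice may apply:

- *unrecognized*: a rule of $y\setminus\varrho$;
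- *superfluous*: a rule of $y\setminus\mathrm{Act}(y)$;
- *incomplete*: a rule of $G\setminus y$ that $y$ supports;
- *indefensible*: the rules of a live argument that attacks an argument under $y$.

A *coach* for $\kappa$ returns some applicable advice, or ✓ if there is none. A coach has the *listed precedence* if it always uses the first applicable type, and the *swapped precedence* if it does so with the last two types exchanged. A prediction is *clean* if neither of the first two types applies.

**Definition 4.1** An *efficient conformant learner* for a class of coaches receives $\varepsilon$ and $\delta$. It may draw contexts from an unknown distribution $\mathcal D$ or choose them, and obtain advice on its predictions. It runs in time polynomial in $1/\varepsilon$, $1/\delta$, and the representation sizes of the contexts and of the coach (including $\kappa$). With probability at least $1-\delta$ it returns a hypothesis $h$ whose *error*, the probability over $x\sim\mathcal D$ that $h(x)$ does not receive ✓, is at most $\varepsilon$. The learner has *dialogue length* $L$ if it asks only about drawn contexts, at most $L$ times per draw. It is *passive* if $L=1$.

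This is the original definition, with dialogue length added. As usual, we require hypotheses to be evaluable in polynomial time.

Our first lemma describes what advice reveals. Part (a) is Theorem 4.1 of [Michael, 2019].

**Lemma 4.1** *(a) An argument is in $\sigma$ exactly when all its rules are in $G$. (b) A live argument contains no blocked rule and no rule that conflicts with a rule of $G$. (c) For a clean $y$, incomplete advice applies exactly when $G\not\subseteq y$, and indefensible advice applies exactly when $y\not\subseteq G$. Thus $G$ is the only prediction that receives ✓.*

**Proof:** An argument that attacks on a rule of $G$ attacks a member of $\sigma$, and so is not live. This gives (a).

For (b), an argument with a blocked rule is attacked by a fact, and facts belong to $\sigma$. Suppose that a live argument $\beta$ contains a rule $r'$ that conflicts with some $r\in G$. By (a), some $\alpha\in\sigma$ has crown $r$. If $r$ defeats $r'$, then $\alpha$ attacks $\beta$, which is impossible. Otherwise $r'$ defeats $r$. Take an argument with crown $r'$ that uses only rules of $\beta$. It is live and attacks $\alpha$, which is also impossible.

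For (c), if $G\not\subseteq y$, take a member of $\sigma$ with a rule outside $y$. Its first such rule in derivation order is supported by $y$, so incomplete advice applies. The converse is immediate. Next, every rule of a clean $y$ occurs in an argument under $y$. By (a), $y\not\subseteq G$ holds exactly when some such argument is outside $\sigma$, that is, has a live attacker. Finally, $G$ is itself clean. □

We now define our hypotheses. A *state* is a pair $\langle R,K\rangle$, where $R\subseteq\varrho$ and $K$ is a set of pairs $(r',r)$ of rules in $R$ such that $r'$ defeats $r$. Thus $|R|+|K|\le M$. For a context $x$ and a set $S\subseteq R$, let
$$\mathrm{Open}(S)=\{r\in R : r \text{ is not blocked and conflicts with no rule of } S\}.$$
A rule $r\in\mathrm{Open}(S)\setminus S$ is *ready* at $S$ if $S$ supports it and there is no $r'\in\mathrm{Act}(\mathrm{Open}(S))$ with $(r',r)\in K$.

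The *run* of the state on $x$ starts from $S=\emptyset$ and repeatedly adds the lexicographically first ready rule, until no rule is ready. Its final set is the prediction $h(x)$, which is computable in polynomial time. The next lemma shows that every wrong prediction can be traced to something missing from the state.

**Lemma 4.2** *Let $r_1,\dots,r_\ell$ be the run of a state $\langle R,K\rangle$ on $x$.*

*(a) If $G\subseteq R$ and $h(x)\subseteq G$, then $h(x)=G$.*

*(b) Suppose that $r_i$ is the first rule of the run outside $G$, and that $y$ is clean with $y\setminus G=\{r_i\}$. Then indefensible advice applies to $y$. For every such advice $\varrho_0$, its crown $r'$ defeats $r_i$, and either $\varrho_0\not\subseteq R$ or $(r',r_i)\notin K$.*

**Proof:** (a) Suppose that $S=h(x)$ is a proper subset of $G$. Let $\alpha$ be the first argument in the listing of $\sigma$ that has a rule outside $S$, and let $r$ be its first such rule. Then $S$ supports $r$, and $r\in\mathrm{Open}(S)$ by Lemma 4.1(b).

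Since $r$ is not ready, some argument $\beta$ under $\mathrm{Open}(S)$ has a crown that defeats $r$. So $\beta$ attacks $\alpha$, and an earlier member of $\sigma$ attacks $\beta$. All rules of that earlier member are in $S$. The attacked rule of $\beta$ is therefore blocked or in conflict with a rule of $S$, contrary to its membership in $\mathrm{Open}(S)$.

(b) The advice applies by Lemma 4.1(c). A live argument cannot attack on a rule of $G$, so the attack is on $r_i$. As $r_i$ is not blocked, the attacker has a crown $r'$ that defeats $r_i$.

Let $S=\{r_1,\dots,r_{i-1}\}\subseteq G$. If $\varrho_0\subseteq R$, then Lemma 4.1(b) gives $\varrho_0\subseteq\mathrm{Open}(S)$, and so $r'\in\mathrm{Act}(\mathrm{Open}(S))$. Since $r_i$ was ready at $S$, we have $(r',r_i)\notin K$. □

We can now prove our main result. Write $g$ for the maximum of $|G(x)|$ over the contexts that can occur.

**Theorem 4.1** *The following hold for every knowledge base and every coach for it, without prior knowledge of $t$ or $M$.*

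*(a) On any sequence of contexts, a deterministic algorithm that takes polynomial time per context makes a wrong first prediction at most $M\le t+t^2/2$ times. It asks only about the current context, at most $\min\{g+3,\,t+2\}$ times.*

*(b) There is an efficient conformant learner with dialogue length $\min\{g+3,\,t+2\}$ that draws $O((M+\log(2/\delta))/\varepsilon)$ contexts.*

**Proof:** (a) Start from the empty state. On a context $x$, predict $h(x)$. If the advice is ✓, move on.

Otherwise, recover $G$ as follows. Predict $y=\emptyset$, and keep adding the rule returned by the coach until it answers ✓. Inductively, $y$ is a clean subset of $G$, so by Lemma 4.1(c) only incomplete advice or ✓ can be returned. This takes $|G|+1$ questions.

If $G\not\subseteq R$, add $G$ to $R$. Otherwise, by Lemma 4.2(a), the run has a first rule $r_i$ outside $G$. Predict $G\cup\{r_i\}$, which is clean because $G$ supports $r_i$. By Lemma 4.1(c), the coach must return indefensible advice $\varrho_0$. Add $\varrho_0$ to $R$, and add $(r',r_i)$ to $K$, where $r'$ is the crown of $\varrho_0$. By Lemma 4.2(b), the result is a strictly larger state.

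Every wrong first prediction thus increases $|R|+|K|$, which is at most $M$. A context takes at most $|G|+3$ questions. The last question is asked only if $|G|<t$, so there are also at most $t+2$.

(b) Run this algorithm on independent draws. Let $\epsilon_i$ be the error of the hypothesis in force at draw $i$, and let $\mu_N$ count the wrong first predictions in the first $N$ draws. Stop at the first $N$ with
$$\varepsilon N/8\ge\mu_N+\ln(2/\delta).$$
By (a), $N\le\lceil 8(M+\ln(2/\delta))/\varepsilon\rceil$.

Since $1-\epsilon_i/2\le\exp(-\epsilon_i/2)$, the process $Z_N=2^{-\mu_N}\exp(\frac12\sum_{i\le N}\epsilon_i)$ is a nonnegative supermartingale with $Z_0=1$. By optional stopping and Markov's inequality, $Z_N<2/\delta$ at the stopping time, except with probability $\delta/2$. In that case $\sum_{i\le N}\epsilon_i<\varepsilon N/4$. So one of the at most $\mu_N+1$ hypotheses used has error below $\varepsilon/4$.

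Draw $N'=\lceil 12\varepsilon^{-1}\ln(2(\mu_N+1)/\delta)\rceil$ further contexts, recover $G$ on each, and return the hypothesis with the fewest errors on them. By Chernoff bounds, the good hypothesis makes at least $\varepsilon N'/2$ errors with probability at most $\exp(-\varepsilon N'/12)$. A hypothesis with error above $\varepsilon$ makes at most $\varepsilon N'/2$ errors with probability at most $\exp(-\varepsilon N'/8)$. A union bound adds at most $\delta/2$ to the failure probability. □

The quadratic dependence on $t$ is unavoidable, even without cycles and without limits on computation.

**Theorem 4.2** *For each $t\ge4$ there is a class of coaches, for knowledge bases with $t$ rules and acyclic priorities, with the following property. Among learners that ask only about contexts already presented, every deterministic online learner can be forced into $\lfloor t^2/4\rfloor$ wrong first predictions, and every conformant learner needs $\Omega((t^2+\log(1/\delta))/\varepsilon)$ draws for $\varepsilon\le1/8$ and $\delta\le1/100$.*

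**Proof:** Take rules $r_i:u_i\to p$ for $i\le\lfloor t/2\rfloor$ and $r'_j:u'_j\to\neg p$ for $j\le\lceil t/2\rceil$. Let $\succ$ be any set of pairs $(r_i,r'_j)$. In the context $x_{ij}=\{u_i,u'_j\}$, the set $G$ is $\{r_i\}$ if $r_i\succ r'_j$, and is empty otherwise.

Use the listed precedence with lexicographic tie-breaking. Advice on a prediction that is not clean does not depend on $\succ$. A clean prediction in $x_{ij}$ is a subset of $\{r_i,r'_j\}$. Hence all advice on $x_{ij}$ can be computed from the single bit that says whether $r_i\succ r'_j$, and a correct prediction determines that bit.

These $\lfloor t^2/4\rfloor$ bits are unconstrained. An adversary can present each $x_{ij}$ once and choose its bit to contradict the first prediction. Also, a conformant learner yields a PAC learner for all Boolean functions on $\lfloor t^2/4\rfloor$ points. In the stated range of $\varepsilon$ and $\delta$, PAC learning a class of VC dimension $V\ge2$ requires $\Omega((V+\log(1/\delta))/\varepsilon)$ examples [Ehrenfeucht et al., 1989]. □

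We turn to the length of the dialogues. We use the following result [Goldreich et al., 1986; Håstad et al., 1999]. If one-way functions exist, there is a polynomial-time computable family $\phi_\theta:\{0,1\}^{2k}\to\{0,1\}$, indexed by $\theta\in\{0,1\}^k$, such that no probabilistic polynomial-time oracle algorithm distinguishes $\phi_\theta$, for uniform $\theta$, from a uniformly random function with more than negligible advantage.

**Theorem 4.3** *Assume that one-way functions exist, and fix $0<\eta<1$. For each of the listed and swapped precedences, there is a class of deterministic coaches with that precedence, for linear knowledge bases, that has no efficient conformant learner with dialogue length at most $t^{1-\eta}$. For the listed precedence, the same holds for dialogue length at most $\max\{t^{1-\eta},\,g/12\}$. In particular, neither class has an efficient passive learner.*

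**Proof:** We construct the knowledge bases, compute their grounded models, specify the coaches, and then turn a learner into a distinguisher.

*The knowledge bases.* Let $m=k^A$, for an integer constant $A$ chosen below, and let $k$ be large. Choose a key $\theta$ and a password $\pi$ in $\{0,1\}^k$. For $\xi\in\{0,1\}^k$, put $z_j=\phi_\theta(\xi,j)$ for $1\le j\le m$, with $j$ written in $k$ bits. Put $z_0=0$.

Take a circuit of NAND gates and constants that computes $z_1,\dots,z_m$ from $\xi$ on output wires $o_1,\dots,o_m$. Each wire $o$ has two atoms, $o^0$ and $o^1$. The context $x_\xi$ consists of the atoms $u,u'$, the $2k$ atoms $w_{i,0},w_{i,1}$ for $1\le i\le k$, and the atom giving the value of each input wire. The distribution $\mathcal D$ picks $\xi$ uniformly.

For $0\le j\le m$, include the *public* rules
$$a_j:u\to p_j,\qquad b_j:p_j\to\neg q_j,\qquad c_j:u\to q_j,\qquad d_j:q_j\to\neg p_j.$$
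Let $\Pi=\bigwedge_i w_{i,\pi_i}$. The remaining rules depend on the precedence. For $1\le j\le m$:

- *Listed case.* Put $\Gamma=\Pi\wedge p_0$. Include the public rule $e_j:u'\to p_j$ and the *hidden* rule $v_j:\Gamma\wedge o_j^0\to\neg p_j$.
- *Swapped case.* Put $\Gamma=\Pi$. Include the hidden rule $e_j:\Gamma\wedge o_j^1\to p_j$.

In both cases, add hidden *circuit rules*. A constant wire $o$ with value $\nu$ gives $\Gamma\to o^\nu$. A gate $o=\mathrm{NAND}(\iota,\jmath)$ gives
$$\Gamma\wedge\iota^0\to o^1,\qquad \Gamma\wedge\jmath^0\to o^1,\qquad \Gamma\wedge\iota^1\wedge\jmath^1\to o^0.$$
In $x_\xi$ the conjunction $\Gamma$ is derivable, so the derivable wire atoms are exactly those giving the true values. Circuit rules conflict with nothing, and no rule is blocked.

Order the rules linearly, from the top: all $v_j$; all $e_j$; all $b_j$ and $d_j$; all $a_j$ and $c_j$; the circuit rules. Let $\succ$ be the restriction of this order to conflicting pairs.

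We have $t\le mk^B$ for a constant $B$ independent of $A$. Choose $A\ge(B+1)/\eta$. Then $t^{1-\eta}\le k^{A-1}\le m/4$.

*The grounded models.* Let $Y_j$ consist of those rules among $a_j,b_j,c_j,d_j,e_j,v_j$ that exist. Rules of $Y_j$ conflict only with rules of $Y_j$. We claim that, in $x_\xi$:

1. If $z_j=0$, then $Y_j\cap G=\emptyset$, and both $\{a_j,b_j\}$ and $\{c_j,d_j\}$ are live.
2. If $z_j=1$, then $Y_j\cap G=\{a_j,b_j,e_j\}$, and $\{a_j,b_j\}$ is live.
3. In the listed case, $G$ contains no hidden rule.

Suppose first that some member of $\sigma$ uses a rule of $Y_0$, and take the first one in the listing. It contains $a_0$ or $c_0$, so it is attacked by $\{c_0,d_0\}$ or $\{a_0,b_0\}$. An earlier member must attack this attacker, and so has its crown in $Y_0$, a contradiction. Thus $Y_0\cap G=\emptyset$. In the listed case, every argument with a hidden rule contains $a_0$, which proves claim 3.

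Now let $j\ge1$ and $z_j=0$, and suppose that $\alpha$ is the first member of $\sigma$ that uses a rule of $Y_j$. In the listed case $v_j\notin G$, and in the swapped case $e_j$ occurs in no argument. So $\alpha$ contains $a_j$, or $c_j$, or, in the listed case, $e_j$. It is attacked, respectively, by $\{c_j,d_j\}$, by $\{a_j,b_j\}$, or by an argument with crown $v_j$ whose other rules are $a_0$ and circuit rules. An earlier member that attacks this attacker has its crown in $Y_j\cup Y_0$, which is impossible. Hence $Y_j\cap G=\emptyset$ whenever $z_j=0$. The two arguments in claim 1 can be attacked only by arguments with crowns in $Y_j$, so they are live.

If $z_j=1$, then $v_j$ occurs in no argument. The rule $e_j$ is the crown of an argument whose other rules, if any, are circuit rules. As $e_j\succ d_j$, this argument is unattacked, and it attacks every argument containing $d_j$. As $b_j\succ c_j$, every attacker of $\{a_j,b_j\}$ has crown $d_j$. Thus $\{a_j,b_j\}\in\sigma$, and Lemma 4.1(b) excludes $c_j$ and $d_j$ from $G$. This proves claim 2.

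In the listed case it follows that $g\le3m$. It therefore suffices, in both cases, to rule out dialogue length $m/4$.

*The coaches.* If a prediction $y$ is not clean, the coach returns the lexicographically first unrecognized rule or, if there is none, the first superfluous rule. If the context is $x_\xi$ and $y$ is clean and consists of public rules, the coach *scans* the following candidates:

- For $j\ge1$, each public $r\in\{a_j,b_j,e_j\}\setminus y$ supported by $y$, as incomplete advice, on condition that $z_j=1$.
- For $j\ge0$ with $c_j\in y$, the argument $\{a_j,b_j\}$, as indefensible advice, unconditionally.
- For $j\ge0$ with $a_j\in y$, the argument $\{c_j,d_j\}$, as indefensible advice, on condition that $z_j=0$.

The scan follows a fixed order, taking first the type that has precedence, and returns the first candidate whose condition holds. If there is none, the scan is *exhausted*. After an exhausted scan, and in all remaining situations, the coach follows any fixed procedure that respects the precedence. The coach has a description of size polynomial in $k$.

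By claims 1 and 2, a candidate whose condition holds is applicable. The scan also respects the precedence. In the listed case, by claims 1–3, the candidates include all applicable incomplete advice. In the swapped case, suppose that no indefensible candidate is returned. Then $y$ contains no $c_j$, and hence no $d_j$. It contains $a_j$ only if $z_j=1$, and $b_j$ only together with $a_j$. Thus $y\subseteq G$, and no indefensible advice applies.

Two properties of scans will be needed. First, whenever a scan reads a bit $z_j$ with $j\ge1$, exactly one of its two values ends the scan. Second, an exhausted scan reads all of $z_1,\dots,z_m$, because each $j$ has a conditional candidate whether or not $a_j\in y$.

*The distinguisher.* Suppose that an efficient learner has dialogue length at most $m/4$ on these coaches. Run it with $\varepsilon=\delta=1/4$, and evaluate its hypothesis $h$ on one fresh draw. Let the polynomial $T=T(k)$ bound the total time. With probability at least $9/16$, the fresh draw satisfies $h(x_\xi)=G(x_\xi)$, and therefore
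$$\{j\ge1:a_j\in h(x_\xi)\}=\{j\ge1:z_j=1\}.\tag{$*$}$$

Given an oracle $\phi$, simulate this experiment with $z_j=\phi(\xi,j)$. Treat every non-public rule as unrecognized, and otherwise answer as above. Accept if a scan is exhausted or if $(*)$ holds on the fresh draw. Reject otherwise, or as soon as the learner exceeds its time or dialogue bound. The simulation runs in polynomial time and does not use $\pi$.

Let $\phi=\phi_\theta$ for a uniform key. Couple the simulation with the real experiment for that key and a uniform password. They agree until a scan is exhausted or the learner submits a hidden rule. In the simulation, at most $T$ rules are submitted, independently of $\pi$, and each is hidden for at most one value of $\pi$. The acceptance probability is therefore at least $9/16-T2^{-k}$.

Now let $\phi$ be uniformly random. At a cost of $T^22^{-k}$ for repeated values of $\xi$, we may give each draw its own independent uniform bits $z_1,\dots,z_m$, sampled when first read. For a fixed draw, record at each first reading whether that bit ends the current scan. By the first property, these records are independent fair coins. If fewer than $m$ bits are read, pad the records with further fair coins.

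An exhausted scan on this draw requires all $m$ bits to have been read. At most $m/4$ of the first readings can have ended a scan, since there are at most $m/4$ scans. By Hoeffding's inequality, this has probability at most $\exp(-m/8)$. On the fresh draw, $(*)$ has probability $2^{-m}$. The acceptance probability is thus at most
$$T^22^{-k}+T\exp(-m/8)+2^{-m},$$
which is negligible. This contradicts pseudorandomness. □

Theorem 4.3 concerns coaches that follow the original protocol, for knowledge bases that satisfy the original ordering assumption. If one-way functions exist, it refutes the passive claim of [Michael, 2019] for efficiently evaluable hypotheses, which include the knowledge bases used as hypotheses there. The original sketch does not bound the number of updates, and our coaches can keep objecting without disclosing a hidden rule.

The obstacle disappears if neither type of advice always takes precedence. Call a randomized coach *$\gamma$-fair* if, on each clean prediction and conditionally on the whole history, it uses each applicable type with probability at least $\gamma$. Its choice within a type remains arbitrary. A coach that tosses a fair coin between incomplete and indefensible advice, whenever both apply, is $\frac12$-fair.

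**Theorem 4.4** *For every known $\gamma>0$, there is an efficient passive conformant learner for the $\gamma$-fair coaches of all knowledge bases. For $t\ge1$, it draws $O\big(tM\log(2M/\delta)/(\gamma\varepsilon)\big)$ contexts.*

**Proof:** Start from the empty state. On a drawn context, compute the run $r_1,\dots,r_\ell$. Put $y_0=\mathrm{Act}(R)$. For $1\le i\le\ell$, let $y_i$ be the rules of an argument with crown $r_i$ under $\{r_1,\dots,r_i\}$. All these predictions are clean. Submit one of them, chosen uniformly, and add to $R$ all rules in the advice.

If indefensible advice is returned for $y_i$ with $i\ge1$, also record a defeat. No rule of $y_i$ is blocked, and its rules have distinct heads. So the advice has a crown $r'$, exactly one rule $r\in y_i$ conflicts with $r'$, and $r'$ defeats $r$. Add $(r',r)$ to $K$.

Suppose that $h(x)\ne G$. By Lemma 4.2(a), there are two cases.

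- If $G\not\subseteq R$, then incomplete advice applies to $y_0$. The rule it names is outside $R$, since every rule of $R$ supported by $y_0$ already belongs to $y_0$.
- Otherwise, the run has a first rule $r_i$ outside $G$, and $y_i\setminus G=\{r_i\}$. By Lemma 4.2(b), indefensible advice applies to $y_i$, and any such advice enlarges the state.

As $\ell\le|R|$, a state whose hypothesis has error above $\varepsilon$ grows on each draw with probability at least $\gamma\varepsilon/(|R|+1)$.

Return the hypothesis of the $j$-th state if that state survives
$$\left\lceil\frac{|R|+1}{\gamma\varepsilon}\ln\frac{j(j+1)}{\delta}\right\rceil$$
consecutive draws. The probability of returning a hypothesis with error above $\varepsilon$ is at most $\sum_{j\ge1}\delta/(j(j+1))=\delta$. There are at most $M+1$ states, which gives the bound on the number of draws. □

## 5 Remaining Questions and Considerations

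Our hypotheses consist of rules and defeats that the coach has disclosed, so a user can inspect them. They are evaluated by the optimistic run of Section 4 and need not be knowledge bases under the grounded semantics. Definition 4.1 permits this, but we have not determined whether a hypothesis in the form of a knowledge base can always be found efficiently.

Three further questions remain: (i) whether linear knowledge bases admit an efficient learner with $O(t\log t)$ wrong first predictions, since the lower bound of Theorem 4.2 uses unordered pairs; (ii) whether the extra factor of about $t$ in Theorem 4.4 is necessary; and (iii) how the guarantees change when the coach makes mistakes.

For the design of coaching systems, the results offer two ways to accommodate users whose priorities are partial or cyclic. The assistant can be allowed to continue the discussion of a single context, or the user can be prompted at random for omissions and for counterarguments.

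## References

[Alon et al., 2026] N. Alon, S. Moran, and S. Moran. Sorting from counterexamples. arXiv:2608.21579.

[Angluin and Kharitonov, 1995] D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50(2).

[Dasgupta and Luby, 2017] S. Dasgupta and M. Luby. Learning from partial correction. arXiv:1705.08076.

[Dasgupta et al., 2018] S. Dasgupta, A. Dey, N. Roberts, and S. Sabato. Learning from discriminative feature feedback. *NeurIPS*.

[Dung, 1995] P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence*, 77(2).

[Ehrenfeucht et al., 1989] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82(3).

[Goldreich et al., 1986] O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *Journal of the ACM*, 33(4).

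[Håstad et al., 1999] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28(4).

[Lechner et al., 2026] T. Lechner, V. Pathak, S. Sabato, and R. Urner. Towards a theory of learnability via debate. arXiv:2611.17303.

[Lehtonen et al., 2024] T. Lehtonen, D. Odekerken, J. P. Wallner, and M. Järvisalo. Complexity results and algorithms for preferential argumentative reasoning in ASPIC+. *KR*.

[Littlestone, 1989] N. Littlestone. From on-line to batch learning. *COLT*.

[Markos et al., 2022] V. Markos, M. Thoma, and L. Michael. Machine coaching with proxy coaches. *CEUR Workshop Proceedings*, 3208.

[Michael, 2017] L. Michael. The advice taker 2.0. *International Symposium on Commonsense Reasoning*.

[Michael, 2019] L. Michael. Machine coaching. *IJCAI Workshop on Explainable Artificial Intelligence*.

[Thoma et al., 2026] M. Thoma, V. Vassiliades, and L. Michael. Neural-symbolic integration with evolvable policies. arXiv:2601.04799.

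[Valiant, 1984] L. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11).
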